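# Conditioning-Free Last-Iterate Rates of Task-specific ADMM: A Lower Bound and the Exact Exponent for Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GO-ADMM of Liu, Mu and Zhang accepts the output of any task-specific module that passes a residual test. Its convergence condition can be written as $q<1$ for a normalized tolerance $q$. The *best* of the first $K$ squared residuals is then $O(1/K)$ relative to the initial error, with a constant depending only on $q$. We show that no such bound holds for the *last* iterate, for any $q\in(0,1)$. For an explicit exponent $p(q)\le 1-q^2/(2\mathrm e)$ and every $p>p(q)$, we construct least-squares and LASSO problems, with modules that always pass the test, whose relative squared residual at step $K$ is at least a constant times $K^{-p}$. The problems depend on $K$, and their data matrix has squared norm of order $K$. We also prove a matching upper bound for all convex quadratic problems covered by the method, so the worst-case rate on that class is $K^{-p(q)+o(1)}$. For nonquadratic problems only the lower bound is proved.

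**Index Terms.** Task-specific ADMM, guidance from optimality, last-iterate rate, lower bounds.

## I. Introduction

Restoration and sparse regression tasks are commonly posed as
$$
\min_{x,y}\ l(Qx)+g(y)\quad\text{s.t.}\quad Ax+By=c, \tag{1}
$$
where the loss $l$ is $\theta$-strongly convex with $L$-Lipschitz gradient and the prior $g$ is convex. We assume that (1) has a KKT point $w^*=(x^*,y^*,\lambda^*)$. For the exact Alternating Direction Method of Multipliers (ADMM), the squared residual of the $K$-th iterate is $O(1/K)$, with a constant that does not involve the conditioning of (1) [2].

GO-ADMM [1] lets an arbitrary module propose the solution of the $x$-subproblem. A proposal is accepted if it reduces an optimality error by a fixed factor. Corollary 1 of [1] gives an $O(1/K)$ rate, described there as non-ergodic, for the smallest residual among the first $K$. The last iterate is the one usually returned, so we ask how much of this rate survives when the minimum is removed. Table I summarizes the answer.

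**Table I.** Worst-case relative squared residual, with constants independent of dimension and conditioning.

| Method | Problems | Iterate | Rate |
|---|---|---|---|
| Exact ADMM [2] | convex | last | $O(1/K)$ |
| GO-ADMM [1] | model (1) | best | $O(1/K)$ |
| GO-ADMM, this work | LASSO | last | at least $K^{-p(q)-o(1)}$ |
| GO-ADMM, this work | quadratic $l$ and $g$ | last | exactly $K^{-p(q)+o(1)}$ |

### A. Our Contributions

Let $q\in(0,1)$ be the normalized tolerance in (5) below. Define $p(q)$ by
$$
\Phi\big(p(q)\big)=\frac{2}{q^2},\qquad 
\Phi(p)=\sup_{r>0}\int_0^1 r\,\mathrm e^{-rs}(1-s)^{-p}\,ds . \tag{2}
$$

- We show that the last iterate loses a power of $K$ for every $q\in(0,1)$. The example uses the unmodified test of [1], a least-squares loss and constant modules. It depends on $K$ and needs $\|Q\|^2$ of order at least $K$.
- We prove that $p(q)$ is the exact worst-case exponent when $l$ and $g$ are quadratic, uniformly over dimensions, penalties, proximal metrics and modules.
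- We transfer the example to the LASSO. The constant in any last-iterate $O(1/K)$ bound for that model must grow polynomially with $\|Q\|$.

## II. Review on Existing Rates

**Exact schemes.** He and Yuan [2] obtain the last-iterate rate from the monotonicity of the residual. Slow rotations show that this order is optimal for Douglas–Rachford splitting [3] and for the proximal point method [4]. Recent lower bounds for the KKT residual of ADMM appear in [5]. Monotonicity of the residual is the property that modules can destroy.

**Inexact schemes.** The residual-reduction test originates in the LASSO solver of Yue, Yang, Wang and Yuan [6], which with [1] is the closest earlier work. The test is also used in optimal control [7]. We know of no earlier last-iterate lower bound for it beyond those for exact ADMM. The classical pointwise estimates for relative-error methods also concern the best iterate [8]. Last-iterate estimates with errors appear in [9], under summability conditions, and in [10], in terms of prescribed error norms. In GO-ADMM the permitted error depends on the trajectory, so earlier errors can enlarge later ones.

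**Related ideas.** An exponent depending on an algorithm parameter occurs in an upper bound for stochastic gradient descent [11]. Our example borrows the chain structure of Nesterov's quadratic [12], and the use of a fresh coordinate at each step from [13]. Our upper bound uses the Douglas–Rachford form of ADMM [14] and a small-gain argument in the spirit of [15].

## III. GO-ADMM and the Proposed Construction

### A. The Guidance Policy

Fix a penalty $\beta>0$ and a proximal matrix $W$. Put
$$
\bar A=\begin{bmatrix}W\\ \sqrt\beta A\end{bmatrix},\qquad H=\bar A^\top\bar A,\qquad \mathcal N=QH^{-1}\bar A^\top,\qquad \nu=\|\mathcal N\|,
$$
where $H$ is assumed invertible as in [1]. For $w^k=(x^k,y^k,\lambda^k)$ define
$$
\begin{aligned}
\mathcal F^k(x)&=H^{-1}\big(W^\top Wx^k+A^\top(\lambda^k+\beta(c-By^k))-Q^\top\nabla l(Qx)\big),\\
e^k(x)&=\nabla l(Q\mathcal F^k(x))-\nabla l(Qx).
\end{aligned}
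$$
A *run* starts from $w^0,\hat x^0$. At step $k$ it takes a proposal $\hat x^{k+1}$ with
$$
\|e^k(\hat x^{k+1})\|\le\eta\,\|e^k(\hat x^k)\|, \tag{3}
$$
where $\eta\in(0,1)$ is fixed, and sets
$$
\begin{aligned}
x^{k+1}&=\mathcal F^k(\hat x^{k+1}),\\
y^{k+1}&\in\arg\min_y\ g(y)+\tfrac\beta2\|Ax^{k+1}+By-c-\lambda^k/\beta\|^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-c).
\end{aligned}\tag{4}
$$
In [1] the proposal is $(1-\alpha)x^k+\alpha\mathcal D^k(x^k)$, with backtracking and a numerical fallback if (3) fails. For any $\alpha\in(0,1]$, every run is produced, without rejections, by suitable constant modules $\mathcal D^k$.

The condition imposed on $\eta$ in [1] is exactly
$$
q:=\frac{\eta}{1-\eta}\cdot\frac{L\nu}{\sqrt{2\theta}}<1. \tag{5}
$$
Write $e_k=e^k(\hat x^{k+1})$ and $\|w\|_M^2=\|Wx\|^2+\beta\|By\|^2+\|\lambda\|^2/\beta$. We measure the initial error by
$$
R^2=\|w^1-w^*\|_M^2+\|w^0-w^1\|_M^2+\frac{\|e_0\|^2}{2\theta(1-\eta)^2}.
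$$
The proof of [1, Theorem 1], with its free parameter set to $2\theta(1-\eta)/\eta$, gives
$$
\min_{1\le k\le K}\|w^k-w^{k+1}\|_M^2=O\Big(\frac{R^2}{(1-q^2)K}\Big)
$$
with an absolute constant. Throughout, $\Delta f_k=f_{k+1}-f_k$.

### B. A Chain Problem

Let $E$ be a Euclidean space, $x=(x_0,\dots,x_{2J})\in E^{2J+1}$ and $\nu\ge1$. Define
$$
\begin{aligned}
Qx&=\Big(x_0,\ \tfrac{\nu}{\sqrt2}(x_1-x_2),\ \dots,\ \tfrac{\nu}{\sqrt2}(x_{2J-1}-x_{2J})\Big),\\
\mathcal V&=\{x:\ x_{2j}=x_{2j+1}\text{ for }0\le j<J,\ \ x_{2J}=0\}.
\end{aligned}
$$
The chain problem is
$$
\min_{x,\ y\in\mathcal V}\ \tfrac12\|Qx\|^2\quad\text{s.t.}\quad x-y=0. \tag{6}
$$
This is (1) with $\theta=L=1$, $g=0$, $A=I$, and $-B$ the inclusion of $\mathcal V$. Its KKT point is $0$. We take $\beta=1$ and $W=0$, so that $\|\mathcal N\|=\|Q\|=\nu$.

### C. The Modules

Take inputs $\xi_k\in E$, and let the finitely supported sequences $\tau_k=(\tau_{k,0},\tau_{k,1},\dots)$ satisfy
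$$
\tau_{k+1,0}=\tfrac12\tau_{k,0}+\xi_k,\qquad \tau_{k+1,j}=\tfrac12(\tau_{k,j}+\tau_{k,j-1})\quad(j\ge1). \tag{7}
$$
We use finitely many steps, and take $J$ so large that $\tau_{k,j}=0$ for $j\ge J-1$ throughout. Since $Q$ is onto, we can choose proposals with
$$
Q\hat x^{k+1}=\big(-\xi_k,\ \tau_k/(\sqrt2\nu)\big).
$$
Then (4) is satisfied by
$$
\begin{aligned}
y^k&=\tfrac12(\tau_{k,0},\tau_{k,0},\tau_{k,1},\tau_{k,1},\dots),\\
\lambda^k&=\tfrac12(-\tau_{k,0},\tau_{k,0},-\tau_{k,1},\tau_{k,1},\dots),\\
x^{k+1}&=\tfrac12(2\xi_k,\tau_{k,0},\tau_{k,0},\tau_{k,1},\tau_{k,1},\dots).
\end{aligned}
$$
Indeed, $\mathcal F^k(x)=y^k+\lambda^k-Q^\top Qx$ gives the stated $x^{k+1}$. The vector $x^{k+1}-\lambda^k$ equals $(\tau_{k+1,0},0,\tau_{k+1,1},0,\dots)$, and its projections on $\mathcal V$ and $\mathcal V^\perp$ are $y^{k+1}$ and $-\lambda^{k+1}$. Substitution gives
$$
\begin{gathered}
\|w^k\|_M=\|\tau_k\|,\qquad \|w^k-w^{k+1}\|_M=\|\Delta\tau_k\|,\\
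e_k=\Big(2\xi_k,\ -\frac{\tau_k}{\sqrt2\nu}\Big),\qquad 
e^{k+1}(\hat x^{k+1})=e_k+\Big(0,\ \frac{\nu}{\sqrt2}\Delta\tau_k\Big).
\end{gathered}\tag{8}
$$
By (5), $\eta\nu/\sqrt2=(1-\eta)q$. Hence the test (3) holds at step $k+1$ whenever
$$
\|e_{k+1}\|+\eta\|e_k\|\le(1-\eta)\,q\,\|\Delta\tau_k\|. \tag{9}
$$

When $T$ steps remain, our modules send a wave of frequency about $T^{-1/2}$ down the chain. The wave survives until the end and adds to the right-hand side of (9), so later waves may be larger.

## IV. Theoretical Investigations

All remaining proofs are in the Appendix. We first check that (2) defines an exponent.

**Proposition 1.** For $q\in(0,1)$, equation (2) has a unique solution $p(q)\in(0,1)$. For $p\in(0,1)$, the number $\Phi(p)-2/q^2$ has the sign of $p-p(q)$. Moreover $1-p(q)\ge q^2/(2\mathrm e)$, and the ratio of the two sides tends to $1$ as $q\to0$.

The next proposition supplies the inputs for the chain.

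**Proposition 2.** Let $p(q)<p<1$. There are an integer $T_0\ge2$ and constants $0<c_1<c_2$ and $C_0$, depending only on $p$ and $q$, with the following property. Let $K\ge1$ and $T_k=K+T_0-k$. For some Euclidean space $E$, there is a solution of (7) such that, for $-1\le k\le K$,
$$
2\|\xi_k\|\le c_1T_k^{(p-1)/2},\qquad q\|\Delta\tau_k\|\ge c_2T_{k+1}^{(p-1)/2},
$$
and $\|\tau_k\|^2\le C_0K^p$ for $-1\le k\le K+1$.

The gap between $c_1$ and $c_2$ lets these inputs pass the test.

**Theorem 1 (lower bound).** Let $q\in(0,1)$ and $p(q)<p<1$. There are $c_0,C>0$, depending only on $p$ and $q$, such that the following holds. For every $K\ge1$ and $\nu\ge\sqrt{CK}$, some chain problem (6) with $\|Q\|=\nu$ has a run with normalized tolerance $q$ and
$$
\|w^K-w^{K+1}\|_M^2\ge c_0R^2K^{-p}>0 .
$$

We now show that no quadratic problem gives a worse exponent.

**Assumption 1.** The functions $l$ and $g$ are quadratic, with Hessians $G$ and $G_g$ satisfying $\theta I\preceq G\preceq LI$ and $G_g\succeq0$.

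Subtracting $w^*$ from the iterates and $x^*$ from the proposals leaves (3) unchanged. We may therefore assume $w^*=0$, $c=0$, $\nabla l(a)=Ga$ and $\nabla g(y)=G_gy$. Define
$$
\begin{gathered}
v_k=(Wx^k,-\sqrt\beta By^k),\quad \mu_k=(0,-\lambda^k/\sqrt\beta),\quad t_k=v_k+\mu_k,\quad z_k=v_k-\mu_k,\\
u_k=\bar Ax^{k+1},\quad a_k=Qx^{k+1},\quad \delta_k=\Delta t_k,\quad 
b_k=\frac{G\mathcal N\Delta z_k}{L\nu},\quad \epsilon_k=\frac{e_k}{\sqrt{2\theta}} .
\end{gathered}
$$
For $k\ge1$, the $x$-update, the multiplier update and the optimality of $y^k$ read
$$
\bar A^\top(z_k-u_k)=Q^\top(Ga_k-e_k),\qquad u_k=v_k+\delta_k,\qquad B^\top\lambda^k=G_gy^k. \tag{10}
$$

A *trajectory* is any real or complex sequence $(w^k,e_k)$ satisfying (10), whether or not it passes the test. Linear combinations and time shifts of trajectories are trajectories. A trajectory can be continued with any prescribed errors, because $H+Q^\top GQ$ is invertible and the $y$-subproblem is a convex quadratic bounded below. Complex inner products are conjugate-linear in the first argument, and $\|a\|_G^2=\langle a,Ga\rangle$.

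**Proposition 3.** Under Assumption 1, every trajectory has these properties.

(a) The numbers $\langle v_k,\mu_k\rangle$ and $\langle\Delta v_k,\Delta\mu_k\rangle$ are real and nonnegative. Hence $\|z_k\|\le\|t_k\|$ and
$$\|b_k\|^2\le\|\Delta v_k\|^2+\|\Delta\mu_k\|^2=\|w^k-w^{k+1}\|_M^2\le\|\delta_k\|^2.$$

(b) We have
$$\|t_{k+1}\|^2+\|\delta_k\|^2\le\|t_k\|^2+\|\epsilon_k\|^2,\qquad \|t_{k+1}\|^2+\|a_k\|_G^2\le\|t_k\|^2+2\|\epsilon_k\|^2.$$

(c) $\operatorname{Im}\langle z_k,\delta_k\rangle=\operatorname{Im}\langle a_k,e_k\rangle$.

(d) If $e_k=0$ for $k\ge j$, then $\|\delta_k\|\le\|\delta_j\|$ and $(k-j+1)\|\delta_k\|^2\le\|t_j\|^2$ for $k\ge j$.

In addition, every run with $q\in(0,1)$ satisfies
$$
\|\epsilon_{k+1}\|^2\le\eta\|\epsilon_k\|^2+(1-\eta)q^2\|b_k\|^2\qquad(k\ge0), \tag{11}
$$
$$
\sum_{k\ge1}\big(\|\delta_k\|^2+\|\epsilon_k\|^2\big)\le\frac{4R^2}{1-q^2}. \tag{12}
$$

By (11), $b_k$ controls how much new error the test permits. The next estimate bounds how much of $b_k$ the errors themselves can create. It is the source of both $\Phi$ and the factor $2$ in (2).

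**Proposition 4.** Let Assumption 1 hold, and fix $p\in(0,1)$ and $\Lambda\ge1$. For integers $m\le n\le\Lambda m$ put
$$\rho_k=(n-k)^{-p},\qquad \|f\|_\rho^2=\sum_{k=0}^{n-m}\rho_k\|f_k\|^2.$$
Every trajectory with $w^0=0$ satisfies
$$
\|\delta\|_\rho^2\le\big(\Phi(p)+o(1)\big)\|\epsilon\|_\rho^2,\qquad 
\|b\|_\rho^2\le\big(\max\{1,\tfrac12\Phi(p)\}+o(1)\big)\|\epsilon\|_\rho^2 .
$$
The terms $o(1)$ depend only on $p,\Lambda,m$ and vanish as $m\to\infty$.

Applying this estimate on geometrically shrinking horizons gives the matching bound.

**Theorem 2 (upper bound).** Let $q\in(0,1)$ and $0<p<p(q)$. There is a constant $C$, depending only on $p$ and $q$, such that under Assumption 1 every run with normalized tolerance $q$ satisfies
$$
\|w^K-w^{K+1}\|_M^2\le CR^2K^{-p}\qquad(K\ge1).
$$

Since (6) is quadratic, the two theorems immediately determine the exponent.

**Corollary 1.** Fix $q\in(0,1)$. The supremum of $\|w^K-w^{K+1}\|_M^2/R^2$, over all problems satisfying Assumption 1 and all runs with normalized tolerance $q$ and $R>0$, equals $K^{-p(q)+o(1)}$.

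**Remark 1.** The problem in Theorem 1 depends on $K$, and its modules are adversarial. The theorem does not exclude an $O(1/K)$ bound with a problem-dependent constant. The next section bounds such a constant from below.

## V. Applications

**Sparse regression.** Consider the LASSO
$$
\min_{x,y}\ \tfrac12\|Qx-d\|^2+\kappa\|y\|_1\quad\text{s.t.}\quad x-y=0,
$$
solved with $\beta=1$ and $W=0$.

**Corollary 2.** Theorem 1 holds with a LASSO problem in place of (6). In particular, fix $q\in(0,1)$ and $p(q)<p<1$. Suppose that
$$\|w^K-w^{K+1}\|_M^2\le\Gamma(\nu)R^2/K$$
for all $K$, all LASSO problems with $\|Q\|=\nu$, and all runs with normalized tolerance $q$. Then $\Gamma(\nu)=\Omega(\nu^{2(1-p)})$ as $\nu\to\infty$.

## VI. Conclusions

The minimum in the rate of [1] cannot be replaced by the last iterate while keeping a constant that depends only on the normalized tolerance. On quadratic problems the exponent drops from $1$ to exactly $p(q)$. For nonquadratic problems the loss is at least as large, and we have not determined its exact size. Returning the iterate with the smallest residual avoids the loss.

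## Appendix: Proofs

### A. Proof of Proposition 1

For $0\le p<1$ and $0<\varepsilon<1$,
$$
\frac1{\mathrm e(1-p)}\le\Phi(p)\le\varepsilon^{-p}+\frac{1}{\mathrm e(1-\varepsilon)(1-p)} .
$$
The left inequality follows by taking $r=1$. For the right one, split the integral at $1-\varepsilon$ and use $r\mathrm e^{-rs}\le1/(\mathrm es)$ on the second part. Thus $\Phi$ is finite, and $(1-p)\Phi(p)\to1/\mathrm e$ as $p\to1$.

The function $\Phi$ is a supremum of nondecreasing convex functions, and $\Phi(0)=1$. It is therefore continuous on $[0,1)$ and strictly increasing wherever it exceeds $1$. All the assertions follow. ∎

### B. Proof of Proposition 2

Since $\Phi(p)>2/q^2$, we can choose $r>0$ and an integer $\Lambda\ge2$ with
$$
I:=\int_0^{1-1/\Lambda}r\mathrm e^{-rs}(1-s)^{-p}ds>\frac2{q^2}.
$$
Fix $2<c_1<c_2<q\sqrt{2I}$. The integer $T_0$ is chosen below.

Let $N=\Lambda(K+T_0+1)$ and $E=\mathbb C^N$, viewed as a real space. Start (7) from zero at the negative time $k$ for which $T_k=N$. For $1\le S\le N$ put $\ell_S=\lceil S^{3/4}\rceil$ and $\phi_S=\sqrt{r/S}$. With $T=T_k$, define coordinate $S$ of $\xi_k$ as
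$$
S^{(p-1)/2}\,\ell_S^{-1/2}\,\mathrm e^{i(S-T)\phi_S}\quad\text{if }0\le S-T<\ell_S,
$$
and as zero otherwise.

*The inputs.* At most $(1+o(1))T^{3/4}$ coordinates are nonzero, each of squared modulus at most $T^{p-1}T^{-3/4}$. Hence
$$
\|\xi_k\|^2\le(1+o(1))T^{p-1}\qquad(T\to\infty). \tag{13}
$$

*The increments.* Fix a coordinate $S$ and write $\ell=\ell_S$. The transform $\tau\mapsto\sum_j\tau_j\mathrm e^{2ij\phi}$ is an isometry into $L^2([-\pi/2,\pi/2],d\phi/\pi)$. It turns (7) into multiplication by $\omega=\mathrm e^{i\phi}\cos\phi$ followed by addition of the input. Also $|\omega-1|=|\sin\phi|$.

So if $m=S-T\ge\ell$, this coordinate contributes $S^{p-2}h(S,m)$ to $\|\Delta\tau_k\|^2$, where
$$
h(S,m)=\frac{S\ell}{\pi}\int_{-\pi/2}^{\pi/2}\sin^2\phi\ \Big|\frac1\ell\sum_{j=0}^{\ell-1}\mathrm e^{ij(\phi_S-\phi)}\cos^{m-1-j}\phi\Big|^2d\phi .
$$
Put $h(S,m)=0$ for $m<\ell$.

Let $S\to\infty$ with $m/S\to s\in(0,1)$, and substitute $\phi=\phi_S+\psi/\ell$. For fixed $\psi$ we have $S\sin^2\phi\to r$, and $\cos^{m-1-j}\phi\to\mathrm e^{-rs/2}$ uniformly in $0\le j<\ell$. Fatou's lemma and Plancherel's identity give
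$$
\liminf h(S,m)\ge\frac{r\mathrm e^{-rs}}\pi\int_{\mathbb R}\Big|\int_0^1\mathrm e^{-i\psi x}dx\Big|^2d\psi=2r\mathrm e^{-rs}.
$$

For $k\ge-1$, all coordinates $T<S\le\Lambda T$ are present. Therefore
$$
T^{1-p}\|\Delta\tau_k\|^2\ge\frac1T\sum_{S=T+1}^{\Lambda T}(S/T)^{p-2}h(S,S-T). \tag{14}
$$
Write the right-hand side as an integral over $x\in(1,\Lambda]$ with $S=\lceil xT\rceil$. By Fatou's lemma and the substitution $s=1-1/x$, its lower limit as $T\to\infty$ is at least
$$
\int_1^\Lambda x^{p-2}\,2r\mathrm e^{-r(1-1/x)}dx=2I .
$$
The bounds in (13) and (14) do not depend on $K$ or $T_0$. A sufficiently large $T_0$ thus gives the first two inequalities of the proposition.

*The states.* We have $\tau_{k+1}=\frac12\tau_k+\frac12(2\xi_k,\tau_{k,0},\tau_{k,1},\dots)$, so convexity gives $\|\tau_{k+1}\|^2\le\|\tau_k\|^2+2\|\xi_k\|^2$. Consequently
$$\|\tau_k\|^2\le2\sum_{S\le N}S^{p-1}\le2N^p/p\le C_0K^p.\qquad∎$$

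### C. Proof of Theorem 1

Use the inputs of Proposition 2 in Section III-C, and determine $\eta$ from (5). Let $c_3=(c_1+c_2)/2$.

For $k\ge-1$ we have $T_k\le(T_0+2)K$. If $\nu^2\ge CK$ with $C$ large, (8) therefore gives
$$
\|e_k\|\le c_1T_k^{(p-1)/2}+\sqrt{\frac{C_0}{2C}}\,K^{(p-1)/2}\le c_3T_k^{(p-1)/2}\qquad(-1\le k\le K).
$$
Also $\eta\le\sqrt2q/\nu\le\sqrt{2/C}$. Enlarging $C$, we may assume $\eta\le\frac12$ and $(1+\eta)c_3\le(1-\eta)c_2$. For $-1\le k<K$ it follows that
$$
\|e_{k+1}\|+\eta\|e_k\|\le(1+\eta)c_3T_{k+1}^{(p-1)/2}\le(1-\eta)q\|\Delta\tau_k\|.
$$
By (9), the test holds at steps $0,\dots,K$. Afterwards take exact subproblem solutions, which have zero error and always pass.

Finally, (8) and Proposition 2 give $R^2=O(K^p)$ and $\|w^K-w^{K+1}\|_M^2\ge(c_2/q)^2T_0^{p-1}$. ∎

### D. Proof of Proposition 3

By (10), $\langle v_k,\mu_k\rangle=\langle y^k,G_gy^k\rangle\ge0$. The same holds for the trajectory of differences. Since $\|b_k\|\le\|\Delta z_k\|$, this proves (a).

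Pair the first relation in (10) with $x^{k+1}$. Using $u_k=v_k+\delta_k$ and $z_k-u_k=-\mu_k-\delta_k$, we get
$$
\langle v_k+\delta_k,\mu_k+\delta_k\rangle=\langle a_k,e_k\rangle-\|a_k\|_G^2 .
$$
The imaginary part is (c). Twice the real part is
$$
\|t_{k+1}\|^2-\|t_k\|^2+\|\delta_k\|^2+2\langle v_k,\mu_k\rangle+2\|a_k\|_G^2=2\operatorname{Re}\langle a_k,e_k\rangle .
$$
Now (b) follows from Young's inequality and
$$
|\langle a_k,e_k\rangle|\le\sqrt2\,\|a_k\|_G\|\epsilon_k\|. \tag{15}
$$
For (d), apply (b) to the trajectory of differences to see that $\|\delta_k\|$ is nonincreasing. Then sum (b) for the trajectory itself. This is the argument of [2].

For a run, $e^{k+1}(\hat x^{k+1})=e_k+G\mathcal N\Delta z_k$. So (3) and (5) give $\|\epsilon_{k+1}\|\le\eta\|\epsilon_k\|+(1-\eta)q\|b_k\|$, and convexity of the square gives (11). With sums over $1\le k\le n$, (11), (a) and (b) yield
$$
\sum\|\epsilon_k\|^2\le\frac{\|\epsilon_1\|^2}{1-\eta}+q^2\sum\|\delta_k\|^2,\qquad \sum\|\delta_k\|^2\le\|t_1\|^2+\sum\|\epsilon_k\|^2 .
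$$
We have $\|t_1\|^2\le2\|w^1\|_M^2$ and $\|b_0\|^2\le2\|w^0-w^1\|_M^2$. Together with (11) at $k=0$, these give $\|t_1\|^2+\|\epsilon_1\|^2/(1-\eta)\le2R^2$. Each of the two sums is thus at most $2R^2/(1-q^2)$, which proves (12). ∎

### E. Proof of Proposition 4

Extend the trajectory by zero to negative times, and continue it with zero errors after step $n-m$. Neither change affects the claim. If all errors vanish, the claim follows from Proposition 3. Otherwise normalize $\sum\|\epsilon_k\|^2=1$. Then
$$
\|z_k\|\le\|t_k\|\le1,\qquad\sum\|\delta_k\|^2\le1,\qquad\sum\|a_k\|_G^2\le2. \tag{16}
$$

**Step 1: a windowed Fourier transform.** Let $\ell=\lceil m^{3/4}\rceil$ and $n'=n-m+\ell$, with $m$ so large that $\ell\le m/2$. Put $\chi_j=\sqrt{2/\ell}\sin(\pi j/\ell)$ for $0\le j\le\ell$, and $\chi_j=0$ otherwise. Then $\sum\chi_j^2=1$ and $\sum(\Delta\chi_j)^2\le\pi^2/\ell^2$. For a sequence $f$ define
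$$
\tilde f_k(\phi)=\sum_j\chi_j\mathrm e^{ij\phi}f_{k-j}.
$$
For each $\phi$, the transform of our trajectory is a trajectory with $\tilde t_0=0$.

Let $\int$ denote the average over $\phi\in[-\pi,\pi]$. Parseval's identity gives $\int\|\tilde f_k\|^2=\sum_j\chi_j^2\|f_{k-j}\|^2$. Since $\rho_k$ increases and $\ell=o(m)$,
$$
\|f\|_\rho^2\le\sum_{k=0}^{n'}\rho_k\int\|\tilde f_k\|^2,\qquad 
\sum_{k=0}^{n'}\rho_k\int\|\tilde\epsilon_k\|^2\le(1+o(1))\|\epsilon\|_\rho^2. \tag{17}
$$

Call a vector array $X_k(\phi)$ *small* if $\sum_{k=0}^{n'}\int\|X_k\|^2=o(1)$. Call a scalar array *negligible* if $\sum_{k=0}^{n'}\int|X_k|=o(1)$. By Cauchy–Schwarz, the inner product of a small array with an array of bounded total squared norm is negligible. The weights $\rho_0,\dots,\rho_{n'}$ lie within a factor $2\Lambda$ of each other, so negligible arrays contribute $o(1)\|\epsilon\|_\rho^2$ to weighted sums.

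Call $|\phi|\le m^{-1/4}$ the *low band*. From
$$
\tilde f_{k+1}-\mathrm e^{i\phi}\tilde f_k=\mathrm e^{i\phi}\sum_j(\Delta\chi_j)\mathrm e^{ij\phi}f_{k-j}
$$
and Parseval's identity we obtain two facts.

- **(W1)** If $\sup\|f_k\|\le1$, then $\tilde f_{k+1}-\mathrm e^{i\phi}\tilde f_k$ is small. Its total squared norm is at most $\pi^2n/\ell^2$.
- **(W2)** If $\sum\|f_k\|^2\le4$, then $\Delta\tilde f$ is small on the low band. Its total squared norm there is at most $4(m^{-1/4}+\pi/\ell)^2$.

**Step 2: the gain at each frequency.** Let $\sigma=|1-\mathrm e^{i\phi}|^2$. By (W1), $\tilde\delta_k-(1-\mathrm e^{-i\phi})\tilde t_{k+1}$ is small. Hence
$$\|\tilde\delta_k\|^2=\sigma\|\tilde t_{k+1}\|^2+\zeta_k$$
with $\zeta$ negligible. Proposition 3(b) gives
$$
(1+\sigma)\|\tilde t_{k+1}\|^2\le\|\tilde t_k\|^2+\|\tilde\epsilon_k\|^2+|\zeta_k|.
$$
Iterating and summing, we obtain
$$
\sum_{k=0}^{n'}\rho_k\sigma\|\tilde t_{k+1}\|^2\le\sum_{j=0}^{n'}\bar\rho_j\big(\|\tilde\epsilon_j\|^2+|\zeta_j|\big),\qquad 
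\bar\rho_j=\sum_{k=j}^{n'}\frac{\sigma\rho_k}{(1+\sigma)^{k-j+1}}. \tag{18}
$$
Put $\gamma=\log(1+\sigma)$ and $T=n-j$. Since $\sigma(1+\sigma)^{-h-1}=\int_h^{h+1}\gamma\mathrm e^{-\gamma s}ds$,
$$
\bar\rho_j\le\int_0^T\gamma\mathrm e^{-\gamma s}(T-s)^{-p}ds\le\Phi(p)\rho_j . \tag{19}
$$
Together with (17), this proves the estimate for $\delta$.

Outside the low band we can say more. The geometric distribution in (18) has mean $1/\sigma=O(\sqrt m)$, and $\rho_k/\rho_j=1+O((k-j)/m)$. Thus
$$
\bar\rho_j\le(1+o(1))\rho_j\qquad(|\phi|>m^{-1/4}). \tag{20}
$$

**Step 3: on the low band the residual splits evenly.** By Proposition 3(a),
$$
D_k:=\langle\Delta\tilde z_k,\tilde\delta_k\rangle=\|\Delta\tilde v_k\|^2-\|\Delta\tilde\mu_k\|^2
$$
is real. By (W1), $D_k-(\mathrm e^{-i\phi}-1)\langle\tilde z_k,\tilde\delta_k\rangle$ is negligible. Multiply by $\mathrm e^{i\phi/2}$, take real parts and use Proposition 3(c). It follows that
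$$
\cos(\phi/2)\,D_k-2\sin(\phi/2)\operatorname{Im}\langle\tilde a_k,\tilde e_k\rangle
$$
is negligible. By (15) and (16), the second term has total absolute value at most $2m^{-1/4}$ on the low band. So $D$ is negligible there. By Proposition 3(a), both $\|\Delta\tilde v_k\|^2$ and $\|\Delta\tilde\mu_k\|^2$ are at most $\frac12\|\tilde\delta_k\|^2+\frac12|D_k|$.

**Step 4: the test sees only one of the two halves.** By (10), $b=\Delta f'+\Delta f''$, where
$$
f'=\frac{G\mathcal N(v+\delta)}{L\nu}=\frac{Ga}{L\nu},\qquad 
f''=-\frac{G\mathcal N(\mu+\delta)}{L\nu}=\frac{G\mathcal N\mathcal N^\top(Ga-e)}{L\nu}.
$$
By (16) we have $\sum\|Ga_k\|^2\le2L$, and also $\sum\|e_k\|^2=2\theta\le2L$. Therefore
$$
\sum\|f'_k\|^2\le\frac2{L\nu^2},\qquad\sum\|f''_k\|^2\le8L\nu^2 .
$$
At least one of these bounds is at most $4$. Apply (W2) to that sequence and to $\delta$. On the low band, $\tilde b$ then differs by a small array from either $-G\mathcal N\Delta\tilde\mu/(L\nu)$ or $G\mathcal N\Delta\tilde v/(L\nu)$.

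By Step 3, $\|\tilde b_k\|^2\le\frac12\|\tilde\delta_k\|^2$ on the low band, up to a negligible array. There we use (18) and (19), and obtain the factor $\Phi(p)/2$. Outside the low band we use $\|\tilde b_k\|\le\|\tilde\delta_k\|$, (18) and (20), and obtain the factor $1+o(1)$. Integrating over $\phi$ and applying (17) proves the estimate for $b$. ∎

### F. Proof of Theorem 2

Fix $p<p(q)$. It suffices to prove the bound with $K^{-p+\varepsilon}$ for every $\varepsilon>0$, since $p$ can be taken arbitrarily close to $p(q)$. By Proposition 1 we can choose $\vartheta\in(0,1)$ with
$$q^2\max\{1,\Phi(p)/2\}<\vartheta^2.$$
Let $U_k=\|\delta_k\|^2+\|\epsilon_k\|^2$, and fix $\Lambda\ge8$.

Consider a time $1\le j<K$. Relabel it as $0$, and let $n=K-j$ be the number of remaining steps. Split the run into a *free* trajectory, with the same state and zero errors, and a *forced* trajectory, with zero state and the same errors. By Proposition 3(b), $\|\delta_0^{\rm forced}\|\le\|\epsilon_0\|$. So (a) and (d) give
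$$
\|b_k^{\rm free}\|^2\le\|\delta_k^{\rm free}\|^2\le2U_0\qquad(k\ge0). \tag{21}
$$

**Step 1: long horizons.** Suppose that $n\ge\Lambda m_0/(1-\eta)$, where $m_0=m_0(p,q,\Lambda)\ge2$ is large. Let $m=\lceil n/\Lambda\rceil$, so that $m(1-\eta)\ge m_0$ and $2m\le4n/\Lambda$. By (21), the free parts of $\delta$ and $b$ have squared $\rho$-norm at most $2U_0n^{1-p}/(1-p)$.

Multiply (11) by $\rho_{k+1}\le(1+1/m)\rho_k$, sum over $0\le k<n-m$, and divide by $1-\eta$. Since $\rho_0/(1-\eta)\le n^{1-p}$, we obtain
$$
(1-1/m_0)\|\epsilon\|_\rho^2\le n^{1-p}U_0+(1+1/m)\,q^2\|b\|_\rho^2 .
$$
Apply Proposition 4 to the forced part of $b$. For $m_0$ large this gives
$$
\|\epsilon\|_\rho\le\vartheta\|\epsilon\|_\rho+C_1\sqrt{n^{1-p}U_0}.
$$
Proposition 4 for $\delta$ then yields $\sum_{k\le n-m}\rho_kU_k\le C_2n^{1-p}U_0$. The constants $C_1$ and $C_2\ge1$ depend on $p$ and $q$, but not on $\Lambda$.

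There are $m$ indices with $m\le n-k<2m$, and one of them satisfies
$$
(n-k)^{1-p}U_k=(n-k)\rho_kU_k\le2C_2\,n^{1-p}U_0. \tag{22}
$$
At this index, fewer than $4n/\Lambda$ steps remain.

**Step 2: short horizons.** Suppose that $1\le n<\Lambda m_0/(1-\eta)$. Let $Y^2=\sum_{k=0}^n\|\delta_k\|^2$. Unrolling (11) gives
$$
\|\epsilon_k\|^2\le U_0+(1-\eta)q^2\sum_{h=0}^{k-1}\eta^{k-1-h}\|\delta_h\|^2. \tag{23}
$$
Hence $\sum_{k\le n}\|\epsilon_k\|^2\le(n+1)U_0+q^2Y^2$. By (21), and Proposition 3(b) for the forced part,
$$
Y\le(\sqrt2+1)\sqrt{(n+1)U_0}+qY .
$$
Substitute the resulting bound on $Y$ in (23). Since $(1-\eta)n<\Lambda m_0$, we get
$$\bar\epsilon^2:=\max_{0\le k\le n}\|\epsilon_k\|^2\le C_3U_0,\qquad C_3=C_3(p,q,\Lambda).$$

Divide the errors into the groups $\{k=n\}$ and $\{2^h\le n-k<2^{h+1}\}$ for $h\ge0$. By linearity and Proposition 3(b), $\delta_n^{\rm forced}$ is the sum of the responses to the separate groups.

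The first group contributes at most $\bar\epsilon$. Group $h$ leaves a state with $\|t\|^2\le2^h\bar\epsilon^2$, and is followed by $2^h$ steps with zero error. By Proposition 3(d), it also contributes at most $\bar\epsilon$. Therefore
$$
\|\delta_n\|^2\le\big(\sqrt{2U_0}+(2+\log_2n)\bar\epsilon\big)^2\le C_4\,n^{1-p}U_0, \tag{24}
$$
with $C_4=C_4(p,q,\Lambda)$.

**Step 3: iteration.** Return to the original time labels. The case $K=1$ follows from (12). For $K\ge2$, (12) gives an index $1\le j\le K/2$ with
$$
(K-j)^{1-p}U_j\le\frac{12R^2}{1-q^2}K^{-p}.
$$
Starting from $j$, apply (22) until the horizon is short. This takes at most $\log K/\log(\Lambda/4)$ applications. Then (24) and Proposition 3(a) give
$$
\|w^K-w^{K+1}\|_M^2\le\frac{12C_4}{1-q^2}\,R^2K^{-p+\log(2C_2)/\log(\Lambda/4)} .
$$
Since $C_2$ is independent of $\Lambda$, the extra exponent can be made smaller than $\varepsilon$. ∎

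### G. Proof of Corollary 2

Take the chain problem and the run of Theorem 1. Let $\zeta$ be a unit vector supported on the block $x_0$. It lies in the range of $Q^\top$, and its projections on $\mathcal V$ and $\mathcal V^\perp$ both have norm $1/\sqrt2$.

Choose orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$ in which these projections have constant positive coordinates. Since $\dim\mathcal V<\dim\mathcal V^\perp$, the two values satisfy
$$
\kappa:=(2\dim\mathcal V)^{-1/2}>(2\dim\mathcal V^\perp)^{-1/2}.
$$
Express all vectors, and the $\ell_1$ norm, in the union of these bases.

Let $x^*=y^*$ have coordinates $1$ on $\mathcal V$ and $0$ on $\mathcal V^\perp$. Put $\lambda^*=-\zeta$, and choose $d$ with $Q^\top(Qx^*-d)=-\zeta$. Since $\zeta\in\kappa\,\partial\|y^*\|_1$, this is a KKT point of the LASSO.

The $y$-update is soft thresholding of $x^{k+1}-\lambda^k$ at level $\kappa$. For small $t$, it maps $x^*+\zeta+t$ to $x^*+P_{\mathcal V}t$, where $P_{\mathcal V}$ is the orthogonal projection. So, near $w^*$, the deviations from $w^*$ obey exactly the updates and the test of (6).

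Multiply the chain run up to time $K+1$ by a small positive number. Add $w^*$ to its iterates and $x^*$ to its proposals, and continue with exact steps. The result is a LASSO run with the same ratio $\|w^K-w^{K+1}\|_M^2/R^2$. Taking $K=\lfloor\nu^2/C\rfloor$ gives $\Gamma(\nu)\ge c_0K^{1-p}$, which proves the last assertion. ∎
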